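# Constraint-based Verification of Multithreaded Programs with Many Data Variables: A Dichotomy for Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multithreaded programs with fresh names, name mobility and thread creation, in which each thread also has any number of variables over a data domain. The domain is an arbitrary set with finitely many relations, which programs use, without negation, as guards. The safety problem asks whether a bad pattern can be reached from a configuration that satisfies a universal precondition.

For programs that copy and test data, we determine exactly the domains on which symbolic backward reachability always terminates: those in which no guard has arbitrarily long semi-ladders. On these domains it terminates for all programs with one name variable per thread and, more generally, under any given bound on the depth of name sharing. Safety is then decidable, provided that satisfiability of quantifier-free data constraints is. On every other domain safety is undecidable, even without private names.

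For programs that also compute with data, but have no private names, we prove termination whenever the ultrapowers of the domain are equationally Noetherian. An example shows that this second result fails with private names.

## 1 Introduction

The Thread Definition Language (TDL) of Delzanno (2006) describes threads that create names, exchange them, use them as channels, and start other threads. Delzanno showed that TDL simulates counter machines, and that safety becomes decidable when each thread has a single local variable. Even his running example, a challenge and response protocol, violates this restriction.

**The Problem.** The undecidability proof compares several variables of a thread for equality in order to build linked lists. Many variables are used differently. They hold keys, numbers or network positions, which are copied, transmitted, and checked by other relations. Which relations can be allowed on arbitrarily many variables of arbitrarily many threads? The difficulty is that guards relate the data of different threads. A configuration is therefore a relational structure of unbounded size, and the lemmas of Dickson and Higman do not apply to it directly.

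**Constraint-based Symbolic Model Checking.** Delzanno's method translates programs into multiset rewriting over a constraint system. It represents sets of configurations by multisets of atoms with a constraint, and computes predecessors until nothing new appears. The method is parametric in the constraint system, but the termination argument is specific to unary predicates with order constraints. We look for a condition on the constraint system alone that gives termination for predicates of every arity.

**Our Contribution.** We extend TDL with variables over a domain $\mathcal D$. Call a relation $R$ a *disequation* if, however its arguments are split into two blocks, there is a bound on the length of sequences $(a_j,b_j)$ such that $R(a_j;b_j)$ holds for all $j$ and $R(a_l;b_j)$ fails for all $l<j$. We prove two main results.

1. *A dichotomy (Theorem 3).* Let $\mathcal D$ have finitely many guard relations and no operations. If all guard relations are disequations, then configurations of bounded name depth are well-quasi-ordered and backward reachability terminates on them. Otherwise it diverges on some program, and safety under universal preconditions is undecidable. No homogeneity or algebraic structure is assumed of $\mathcal D$.
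2. *Domains with operations (Theorem 4).* Suppose that, in the ultrapowers of $\mathcal D$, every system of negated guards in finitely many variables is equivalent to a finite subsystem. Then backward reachability terminates for all programs without private names. Thus a chain condition on fixed tuples suffices for unboundedly many threads. Proposition 2 shows that private names cannot be added.

Both termination results give decision procedures when satisfiability of quantifier-free constraints is decidable.

**Plan of the Paper.** Section 2 defines the language and proves the undecidability result. Section 3 translates programs into rewriting rules and configurations into trees. Section 4 gives the verification procedure and its termination proofs. Section 5 discusses limitations and related work.

## 2 Thread Definition Language with Data

**Terminology.** A *domain* $\mathcal D=(D,\Gamma,\Phi)$ consists of a nonempty set $D$, a finite set $\Gamma$ of relations on $D$, and a finite set $\Phi$ of total operations. A *basic guard* is $R(t_1,\dots,t_r)$, where $R\in\Gamma$ and the $t_i$ are terms over $\Phi$. *Guards* are built from basic guards and $true$ by $\wedge$ and $\vee$. There is no negation, and equality of data is available only if it belongs to $\Gamma$. The domain is *effective* if satisfiability of Boolean combinations of basic guards is decidable.

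**Definition 1.** Split the argument positions of a relation $R$ into two blocks, and write $R(a;b)$. A *semi-ladder* of length $n$ is a sequence $(a_1,b_1),\dots,(a_n,b_n)$ such that
$$R(a_j;b_j)\ \text{ for all } j,\qquad \neg R(a_l;b_j)\ \text{ for all } l<j .$$
The relation is a *disequation* if its semi-ladders, over all splits, have bounded length.

Thus $\neg R$ is an equation in the sense of Pillay and Srour (1984), for every split. Fabiański et al. (2019) would call our sequences semi-ladders of $\neg R$.

Equality on an infinite set is not a disequation, and neither are $<$ and $\le$ on an infinite linear order. The following relations are disequations.

- The relation $u\ne v$, and every unary relation.
- The relation $p(u_1,\dots,u_r)\neq0$, for a polynomial $p$ over a field. The matrix $(p(a_l,b_j))$ of a semi-ladder is triangular and invertible, while its rank is at most the number of monomials of $p$.
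- Non-adjacency in a graph with no subgraph $K_{t,t}$. A semi-ladder of length $2t$ would give such a subgraph.
- "The distance exceeds $r$" in the disjoint union of all finite planar graphs (Fabiański et al. 2019, Theorem 10 of the arXiv version).

We fix an infinite set of *private names*. Each program also has finitely many name *constants*, including $\bot$. A *condition* is a conjunction of a guard on data variables with equalities and disequalities between name variables and constants. An *assignment* sets name variables to name variables or constants, and data variables to terms.

**Definition 2.** A *TDL($\mathcal D$) program* is a finite set of thread definitions. Each has finitely many locations (one of them initial), name variables, data variables and rules. A rule leads from one location to another and has one of the following forms, where $\gamma$ is a condition and $\alpha$ an assignment.

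- *Internal move:* $[\gamma,\alpha]$.
- *Name generation:* $x:=new$.
- *Thread creation:* $run\ P\ with\ \alpha$, where $\alpha$ initializes the variables of the new thread from those of its parent.
- *Message sending:* $e!m\,[\gamma,\alpha]$, where $e$ is a name variable or constant and $m$ is a tuple of variables.
- *Message reception:* $e?m\,[\gamma,\alpha]$, where $m$ is a tuple of new variables that $\gamma$ and $\alpha$ may read.

A program is *monadic* if each thread has at most one name variable, and *name-free* if it has no name variables.

Neither notion limits the number of data variables. After padding, every thread has the same number $k\geq1$ of them.

### 2.1 Operational Semantics

A thread at location $s$ with names $\bar a$ and data $\bar d\in D^k$ is written as the *atom* $s(\bar a;\bar d)$. A *configuration* is a finite multiset of atoms.

A step executes one rule of the first three kinds, or a sending and a reception by two distinct threads. In the latter case the channels must have the same value and the messages the same sorts, and the received variables take the transmitted values. Conditions must hold before the step. The expression $new$ returns a private name absent from the current configuration. (Requiring a name never used before changes runs only by renamings, which the properties below cannot observe.)

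**Definition 3.** A *pattern* $(P:\varphi)$ consists of a finite multiset $P$ of atoms and a guard $\varphi$ on its data variables. The name arguments in $P$ are variables or constants, and the data arguments are pairwise distinct variables. An *instance* replaces distinct name variables by distinct private names, and the data variables by values satisfying $\varphi$. For a finite set $S$ of patterns, $[\![S]\!]$ is the set of configurations that contain an instance of a member of $S$.

An instance of the *safety problem* is a program with two finite sets of patterns $A$ and $U$. The configurations outside $[\![A]\!]$ are *initial*. The instance is *safe* if no initial configuration reaches $[\![U]\!]$.

Thus $A$ lists the violations of a universal precondition. It can say that all threads are at their initial locations with names set to $\bot$, or that there is at most one main thread. Nondeterministic input needs no primitive: add a thread definition that sends its data once, and leave such threads unconstrained by $A$.

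The *distance* of a configuration is the length of a shortest run from it to $[\![U]\!]$, or $\infty$ if there is none.

Join two private names of a configuration if they occur in a common atom. The *depth* of the configuration is the largest number of vertices on a simple path in this graph. A safety instance is *$h$-bounded* if all configurations reachable from initial ones have depth at most $h$. Monadic instances are always $1$-bounded, and name-free instances are $0$-bounded.

**Example 1.** In the challenge and response protocol of Delzanno (2006), an initiator publishes a new channel and a responder returns a nonce on it. Each of them stores an identifier, the channel and the nonce. Treat identifiers and nonces as data with arbitrary initial values, and let $\Gamma=\{\neq\}$. The program is then monadic, and disagreement on the nonce is the pattern
$$stop_A(x;i,m)\mid stop_B(x;i',m')\ :\ m\neq m' .$$
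Theorem 3 guarantees that its analysis terminates. $\square$

### 2.2 Expressive Power of TDL($\mathcal D$)

**Theorem 1.** Suppose that some $R\in\Gamma$ is not a disequation. Then safety is undecidable for name-free programs that use neither operations nor thread creation. Moreover, for one such program and one set $U$, the finite distances are unbounded.

*Proof.* Fix a split for which $R$ has arbitrarily long semi-ladders. A *key* is a pair $\kappa=(a,b)$ of tuples fitting the two blocks. Define the guard
$$(a,b)\approx(a',b')\quad\text{iff}\quad R(a;b')\wedge R(a';b).$$
The members $\kappa_1,\kappa_2,\dots$ of a semi-ladder satisfy $\kappa_l\approx\kappa_j$ exactly when $l=j$. We reduce from halting of two-counter machines (Minsky 1967).

*Cells.* Threads of types $First$ and $Cell$ store two keys, $own$ and $next$. They never change state, and they repeatedly send their contents on the constant channels $first$ and $cell$, respectively. For two such contents, write $v\to v'$ if $v.next\approx v'.own$. This defines a directed graph on these threads, possibly with loops.

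*Instructions.* A thread $CM$ stores two cell contents $c_1,c_2$. Its location records the current instruction and a zero flag for each counter. It begins by receiving a message on $first$, storing it in both $c_1$ and $c_2$, and setting both flags.

To increment counter $i$, it receives on $cell$ some $v$ with $c_i\to v$, stores $v$ in $c_i$, and clears the flag. To decrement a nonzero counter, it receives on either channel some $v$ with $v\to c_i$, stores it, and sets the flag exactly when the channel was $first$. Zero tests read the flag. The set $U$ describes a $CM$ thread at the halting instruction.

*Initialization.* The precondition has three parts:

- there is at most one $CM$ thread, and it is at its initial location;
- there is at most one $First$ thread, and it has no predecessor in the graph;
- every vertex has at most one successor and at most one predecessor.

Every violation is described by a guard on at most three threads. Hence the violations form a finite set $A$ of patterns.

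In an initial configuration, the vertices reachable from $First$ form a simple path $t_0\to t_1\to\cdots$, and no other edge enters this path. By induction on the run, $c_i$ is a copy of $t_n$ whenever counter $i$ has value $n$. So $CM$ simulates the machine correctly until it halts or blocks.

Conversely, a semi-ladder of length $n+1$ gives the path $t_j=(\kappa_{j+1},\kappa_{j+2})$, $0\le j<n$. It satisfies the precondition and supports all counter values below $n$. Hence the instance is unsafe exactly when the machine halts.

For the last claim, take the machine that decrements its first counter to zero and halts. On such a path, a configuration in which $c_1$ is a copy of $t_n$ has finite distance at least $n$. $\square$

## 3 From TDL($\mathcal D$) to Multiset Rewriting and Trees

### 3.1 Translation into Rewriting Rules

A *rewriting rule* has the form $H\to B:\varphi$, where $(H:\varphi)$ is a pattern and $B$ is a multiset of atoms. The name arguments of $B$ are variables or constants, and its data arguments are terms over the data variables of $H$. Name variables that occur only in $B$ are *fresh*. The rule replaces an instance of $(H:\varphi)$ by the corresponding instance of $B$. Fresh variables receive distinct private names absent from the configuration.

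Consider a local rule of a program, or a pair of sending and receiving rules. Enumerate the finitely many ways in which the name variables of the participants can equal constants or one another. Keep the cases that satisfy the name conditions and make the channels equal. In each case, substitute the transmitted variables for the received ones. Let $H$ list the participants, $B$ the resulting threads, and $\varphi$ the data guards. The finitely many rules so obtained define exactly the steps of the program.

### 3.2 Translation of Configurations into Trees

Let $X=D^k$. For each $R\in\Gamma$ of arity $r$ and each $c_1,\dots,c_r\in\{1,\dots,k\}$, consider the relation $R(x_1[c_1],\dots,x_r[c_r])$ on $X$. Let $\Gamma_k$ be the finite set of these relations. If $\Gamma$ consists of disequations, so does $\Gamma_k$, because semi-ladders project to semi-ladders.

A map between objects carrying values in $X$ *preserves guards* if, whenever a relation of $\Gamma_k$ holds of the values of some objects (repetitions allowed), it holds of the values of their images.

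Write $M\preceq M'$ if, after an injective renaming of private names, there is an injection from the atoms of $M$ to those of $M'$ that preserves locations, name arguments and guards. If $\Phi=\emptyset$, every set $[\![S]\!]$ is upward closed under $\preceq$: such an injection maps an instance of a pattern to another instance.

A *tree of height $0$* is a *leaf*, with a label from a fixed finite set and a value in $X$. A *tree of height $h+1$* is a root with finitely many children, possibly none, which are trees of height $h$. An *embedding* is an injection on nodes that preserves the root, the parent relation and the labels of leaves.

**Lemma 1.** For a fixed program and $h$, one can assign to each configuration $M$ of depth at most $h$ a tree $T(M)$ of height $h+1$, so that a guard-preserving embedding of $T(M)$ into $T(M')$ implies $M\preceq M'$.

*Proof.* Take a depth-first spanning forest of the graph of private names. Its branches have at most $h$ vertices. The private names of one atom are pairwise adjacent, so they lie on a single branch.

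Put the forest below a new root, at level $0$. For each atom add a leaf at level $h+1$. Join it by a path of new nodes to its lowest private name, or to the root if it has none. The value of the leaf is the data of the atom. Its label records the location and, for each name argument, the constant it equals or the level of its name.

An embedding maps leaves injectively to leaves with the same labels, and it maps ancestors to ancestors at the same level. It therefore induces the required injections on atoms and names. $\square$

## 4 Verification of TDL($\mathcal D$) Programs

**Symbolic Backward Reachability.** Appendix A defines a computable operator $SPre$ on finite sets of patterns, such that $[\![SPre(S)]\!]$ is the set of predecessors of $[\![S]\!]$. Put
$$I_0=U,\qquad I_{n+1}=I_n\cup SPre(I_n).$$
Then $[\![I_n]\!]$ consists of the configurations of distance at most $n$.

The procedure $\mathrm{SBR}_h$ stops at the first $n$ for which $[\![I_{n+1}]\!]$ and $[\![I_n]\!]$ contain the same configurations of depth at most $h$. This is an exact inclusion test, whereas Delzanno (2006) compares patterns in pairs.

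For monadic programs with $h=1$, and name-free programs with $h=0$, the depth restriction is vacuous. In these cases the procedure stops exactly when the finite distances are bounded.

**Proposition 1.** If $\mathcal D$ is effective, the stopping test and inclusion between sets $[\![S]\!]$ are decidable. If $\mathrm{SBR}_h$ stops at $n$ on an $h$-bounded instance, then the instance is safe exactly when $[\![I_n]\!]\subseteq[\![A]\!]$.

*Proof.* Since $[\![S]\!]$ is closed under adding atoms, it contains $[\![P:\varphi]\!]$ exactly when it contains every instance of $(P:\varphi)$. List all injective matchings of patterns $(Q:\psi)\in S$ into $P$ that preserve locations and constants and rename name variables injectively. The inclusion holds exactly when $\varphi$ implies the disjunction of the correspondingly renamed guards $\psi$, which is decidable. To restrict the test to depth at most $h$, skip the patterns $P$ whose own depth exceeds $h$.

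If the instance is safe, then $[\![I_n]\!]$ contains no initial configuration. If it is unsafe, take a run from an initial configuration to $[\![U]\!]$. All its configurations have depth at most $h$. By the stopping condition and backward induction, they all lie in $[\![I_n]\!]$. $\square$

### 4.1 Domains without Operations

Until the end of the proof of Theorem 2, assume that $\Gamma$ consists of disequations. We show that trees of fixed height are well-quasi-ordered by guard-preserving embeddings. The idea is to colour a sequence of trees so that guards which can be satisfied one at a time can also be satisfied together.

A *family* is a collection $(T_i)_{i\in I}$ of trees of the same height, with an ultrafilter $u$ on $I$. "Almost all" refers to $u$. A *colouring* assigns colours from one finite set to all nodes of all the $T_i$.

A *shape* is a tree with labels and colours but no values. A *copy* of a shape in $T_i$ is a colour-preserving embedding. A shape is *frequent* if it has a copy in almost all $T_i$.

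Shapes of fixed height over finitely many labels and colours are well-quasi-ordered by embedding. This follows by induction from the lemma of Higman (1952) that finite sequences over a well-quasi-order are well-quasi-ordered. Consequently, for every colouring,

$$\text{the shape of almost every } T_i \text{ is frequent.}\tag{$*$}$$

Indeed, the shapes that are not frequent have finitely many minimal elements, and almost every $T_i$ contains none of these.

A *parameter* is a function $I\to X$. A *test* on a shape $P$ is an expression $\tau=R(s_1,\dots,s_r)$, where $R\in\Gamma_k$ and each $s_j$ is a leaf of $P$ or a parameter. Its *support* is the part of $P$ formed by the root, the leaves in $\tau$, and their ancestors.

A copy in $T_i$ *passes* $\tau$ if $R$ holds when leaves are read through the copy and parameters are evaluated at $i$. The test is *feasible* if almost every $T_i$ has a copy of its support that passes it.

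The *form* of a test consists of $R$, the support, and the specification of which arguments are which leaves and which are parameters. Up to isomorphism, there are finitely many forms.

**Lemma 2.** Every family has a colouring with the following property. For every frequent shape $P$ and every finite set $\Theta$ of feasible tests on $P$, almost every $T_i$ has a copy of $P$ that passes all tests in $\Theta$.

*Proof.* We use induction on the height, for all families at once. At height $0$ one colour suffices, since a copy is unique if it exists.

For positive height, let $J$ be the set of pairs $(i,y)$ where $y$ is a child of the root of $T_i$. Let $\pi:J\to I$ be the projection, and let $\Omega$ be the set of ultrafilters on $J$ whose image under $\pi$ is $u$. Each $p\in\Omega$ makes the children into a family of smaller height. Let $\chi_p$ be its colouring, given by induction.

Call a test on a $\chi_p$-shape *local* if its parameters have the form $z\circ\pi$ with $z:I\to X$. For a local test $\tau$, let $W(\tau)$ be the set of $(i,y)$ such that $y$ has a $\chi_p$-copy of the support that passes $\tau$.

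*Step 1: a set of typical children for each $p$.* We find $C_p\in p$ with three properties.

- **(a)** If $\tau$ is local and $\pi(C_p\cap W(\tau))\in u$, then $W(\tau)\in p$.
- **(b)** If $(i,y)\in C_p$, then the $\chi_p$-shape of $y$ is frequent with respect to $p$.
- **(c)** Either $\pi$ is injective on $C_p$, or it is injective on no member of $p$.

Each property survives shrinking $C_p$ within $p$, so we may obtain them separately. Property (b) is $(*)$. For (c), take a member of $p$ on which $\pi$ is injective, if there is one.

For (a), fix a form, with relation $R$. Consider sequences $\tau_1,\dots,\tau_n$ of local tests of this form such that, for all $j$,
$$W(\tau_j)\notin p,\qquad \pi\Bigl(W(\tau_j)\setminus\bigcup_{l<j}W(\tau_l)\Bigr)\in u .$$
Choose $i$ in all $n$ projections. For each $j$, choose $y_j$ with $(i,y_j)$ in $W(\tau_j)$ and in no earlier $W(\tau_l)$. Let $a_j$ be the values at $i$ of the parameters of $\tau_j$, and let $b_j$ be the values of the leaf arguments in a copy inside $y_j$ that passes $\tau_j$.

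Then $R(a_j;b_j)$ holds. For $l<j$, the relation $R(a_l;b_j)$ fails, since otherwise the same copy would pass $\tau_l$. This is a semi-ladder, so $n$ is bounded.

Take a sequence that cannot be extended. The set $J\setminus\bigcup_jW(\tau_j)$ belongs to $p$. It satisfies (a) for this form, because a counterexample would extend the sequence. Now intersect over the finitely many forms.

*Step 2: the colouring.* There are distinct $p_1,\dots,p_m\in\Omega$, possibly none, such that
$$\pi\bigl(J\setminus(C_{p_1}\cup\dots\cup C_{p_m})\bigr)\notin u .$$
Otherwise the sets $J\setminus C_p$ for $p\in\Omega$, together with the sets $\pi^{-1}(S)$ for $S\in u$, would have the finite intersection property. An ultrafilter $q$ containing them would belong to $\Omega$ and omit $C_q$, which is impossible.

We may make the sets $C_{p_l}$ disjoint without changing their union. To do so, choose disjoint sets $E_l\in p_l$. Keep $C_{p_l}\cap E_l$ in the $l$-th set, and keep each remaining element in just one of the sets containing it.

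If $(i,y)\in C_{p_l}$, say that $y$ has *index* $l$, and give each node $v$ of $y$ the colour $(l,\chi_{p_l}(v))$. Give all other nodes one further colour. For almost all $i$, every child of the root of $T_i$ has an index.

*Step 3: passing the tests together.* Let $P$ be frequent, with children $P_1,\dots,P_n$, and let $\Theta$ be a finite set of feasible tests. Each $P_t$ has an index $l(t)$. By (b), it is frequent with respect to $p_{l(t)}$.

For each $\tau\in\Theta$ and almost all $i$, fix a copy $w_{\tau,i}$ of its support in $T_i$ that passes $\tau$. For $t=0,\dots,n$ we construct, for almost all $i$, a copy $e_i$ of the root together with $P_1,\dots,P_t$. We maintain this invariant:

> Every $\tau\in\Theta$ holds at $i$ when its leaves in $P_1,\dots,P_t$ are read through $e_i$ and its other leaves through $w_{\tau,i}$.

The invariant holds for $t=0$. Suppose it holds for $t-1$, and put $p=p_{l(t)}$.

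For each $\tau\in\Theta$ with a leaf in $P_t$, form a local test $\tau'$ on $P_t$ by turning the other leaves into parameters. Their values at $i$ are those specified by the invariant, and are arbitrary where the invariant does not apply.

For almost all $i$, the restriction of $w_{\tau,i}$ to $P_t$ passes $\tau'$, and it lies in a child of index $l(t)$. By (a), $\tau'$ is feasible with respect to $p$. By the choice of $\chi_p$, the set
$$G=\{(i,y)\in C_p:\ y\text{ has a copy of }P_t\text{ passing all the tests }\tau'\}$$
belongs to $p$.

It remains to avoid the children already used. For $s<t$, let $F_s$ be the set of pairs $(i,y)$ such that $e_i$ maps $P_s$ into $y$. We claim that $F_s\notin p$.

- If $l(s)\ne l(t)$, then $F_s$ is disjoint from $C_p$.
- If $l(s)=l(t)$, then the frequent shape $P$ has two children of this index, so $\pi$ is not injective on $C_p$. Since $\pi$ is injective on $F_s$, the claim follows from (c).

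Hence $G\setminus\bigcup_{s<t}F_s$ belongs to $p$, and its projection belongs to $u$. For almost all $i$, choose a child in this set and extend $e_i$ by a copy of $P_t$ that passes all the $\tau'$. This restores the invariant. For $t=n$ the invariant is the assertion of the lemma. $\square$

**Theorem 2.** If $\Gamma$ consists of disequations, then for every program and every $h$, the configurations of depth at most $h$ are well-quasi-ordered by $\preceq$.

*Proof.* Let $M_0,M_1,\dots$ be such configurations. Put $T_i=T(M_i)$, take a nonprincipal ultrafilter on $\mathbb N$, and colour this family by Lemma 2.

Up to isomorphism of supports, there are finitely many tests without parameters. By this and $(*)$, there is an $i$ such that the shape $P$ of $T_i$ is frequent and no copy in $T_i$ passes an infeasible test without parameters.

Let $\Theta$ be the set of tests on $P$ without parameters that the identity copy passes. They are all feasible. By Lemma 2, some $T_j$ with $j>i$ has a copy of $P$ passing all of them. This copy is a guard-preserving embedding of $T_i$ into $T_j$, so $M_i\preceq M_j$ by Lemma 1. $\square$

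**Theorem 3 (Dichotomy).** For a domain without operations, the following are equivalent.

1. Every relation in $\Gamma$ is a disequation.
2. For every program and $h$, the configurations of depth at most $h$ are well-quasi-ordered by $\preceq$.
3. $\mathrm{SBR}_h$ stops for every program, every $U$ and every $h$.
4. $\mathrm{SBR}_0$ stops for every name-free program and every $U$.

If the domain is effective, they are also equivalent to each of the following.

5. Safety is decidable for $h$-bounded instances, with $h$ given as input.
6. Safety is decidable for monadic programs.
7. Safety is decidable for name-free programs.

*Proof.* Theorem 2 gives $1\Rightarrow2$.

Assume 2, and suppose that $\mathrm{SBR}_h$ never stops. For each $n$ choose $M_n\in[\![I_{n+1}]\!]\setminus[\![I_n]\!]$ of depth at most $h$. There are $i<j$ with $M_i\preceq M_j$. Upward closure gives $M_j\in[\![I_{i+1}]\!]\subseteq[\![I_j]\!]$, a contradiction. Hence $2\Rightarrow3$.

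Proposition 1 gives $3\Rightarrow5$ for effective domains. The implications $3\Rightarrow4$ and $5\Rightarrow6\Rightarrow7$ are immediate. Theorem 1 gives $4\Rightarrow1$ and $7\Rightarrow1$. $\square$

### 4.2 Domains with Operations

With operations, the computation of predecessors produces guards on larger and larger terms. There are then infinitely many forms of tests, and the argument above does not apply.

**Definition 4.** A domain is *Noetherian* if, in each of its ultrapowers, every set of negated basic guards in finitely many variables, with parameters from the ultrapower, is equivalent to a finite subset.

For $\Gamma=\{\ne\}$, this says that the ultrapowers are equationally Noetherian (Baumslag et al. 1999). The following domains with $\Gamma=\{\ne\}$ are Noetherian and effective.

- The complex numbers with the ring operations. Every ultrapower is a field, so Hilbert's basis theorem applies.
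- Words over a finite alphabet, with the letters and concatenation. Every ultrapower embeds in the $2\times2$ matrices over a field, so Hilbert's theorem applies again. Satisfiability is decidable by Makanin (1977).
- A differentially closed field of characteristic zero, with the ring operations and the derivation. The chain condition is the Ritt–Raudenbush basis theorem (Kaplansky 1957). Satisfiability is decidable by Seidenberg (1956).

**Theorem 4.** Over a Noetherian domain, $\mathrm{SBR}_0$ stops for every name-free program and every $U$. If the domain is also effective, safety of name-free programs is decidable.

*Proof.* We work in an ultrapower $\mathcal D^*$ by a nonprincipal ultrafilter on $\mathbb N$. Each stopping test is a first-order sentence, so it has the same truth value in $\mathcal D$ and $\mathcal D^*$. Moreover, $\mathcal D^*$ is $\aleph_1$-saturated: every countable, finitely satisfiable set of formulas with parameters is satisfiable (Chang and Keisler 1990, Section 6.1).

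Let $Y$ be the set of atoms over $\mathcal D^*$, a union of finitely many copies of $(D^*)^k$. Call a subset of $Y^m$ *open* if it is a union of sets defined by fixing the locations and imposing a guard with parameters. By Definition 4 and Alexander's subbase lemma, every open set is compact. Hence every chain of open sets has a largest member, unless it is empty, and every closed set is definable with finitely many parameters.

For $V\subseteq Y$, let $d_V(M)$ be the least distance of $M+N$, where $N$ ranges over the finite multisets of atoms from $V$. We think of $V$ as an unlimited supply of threads. Let $s_n\ge1$ bound the number of atoms in the patterns of $I_n$. We use four facts.

- **(i)** The set $\{\bar y\in Y^m: d_V(\bar y)\le n\}$ is open. It is a union of sets defined by the patterns of $I_n$, with parameters from $V$.
- **(ii)** If $d_V$ takes the value $n$, it does so on a configuration with at most $s_n$ atoms. Keep only the atoms used by an instance of a pattern in $I_n$.
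- **(iii)** If $d_V$ takes the value $n\geq1$, it takes the value $n-1$. Let $M+N\to M'$ begin an optimal run. Then $d_V(M')\le n-1$. Also $d_V(M)\le d_V(M')+1$, because adding atoms disables no step.
- **(iv)** Replacing $V$ by its closure does not change $d_V$. In an instance of a pattern, the condition on one atom is open when the others are fixed. So atoms from the closure can be replaced by atoms from $V$, one at a time.

Call $V$ *slow* if $d_V$ takes every finite value. Suppose that the procedure does not stop. Then $\emptyset$ is slow.

*Step 1: there is a maximal slow set.* Let $V$ be the union of a nonempty chain of slow sets, and fix $n\geq1$. For $m\le s_n$ and $j\in\{n-1,n\}$, the set $\{\bar y\in Y^m:d_V(\bar y)\le j\}$ is the union of the corresponding open sets for the members of the chain. Hence a single member $W$ gives the same sets as $V$, for all these $m$ and $j$. By (ii) applied to $W$, the function $d_V$ takes the value $n$.

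So $V$ is slow. By Zorn's lemma there is a maximal slow set, which we now call $V$. It is closed by (iv), and therefore definable.

*Step 2: distant configurations are large.* For each $n$, choose $M_n$ with $d_V(M_n)=n$. Deleting atoms that belong to $V$ does not change $d_V$, so assume that $M_n$ has none. The sizes of the $M_n$ tend to infinity. Otherwise infinitely many would have the same size $m$, and the open sets in (i) would not stabilize.

*Step 3: for each $n$ there is $y\notin V$ such that $d_{V\cup\{y\}}$ takes all values up to $n$.* Let $\Delta$ be the finite set of formulas $\psi(a;y)$ saying that the tuple $a$, with $y$ inserted at a given position, is an instance of a given pattern of $I_n$.

The semi-ladders of these formulas have length at most some $L$. Otherwise saturation would give an infinite semi-ladder for some $\psi$, and the open sets $\bigcup_{l\le j}\psi(a_l;\cdot)$ would increase strictly with $j$.

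Choose $M=M_{n'}$ with $n'>n$ and $|M|>s_nL|\Delta|$. Call an atom $y$ of $M$ *rare* if it satisfies some $\psi(a;\cdot)$, with $\psi\in\Delta$, that is satisfied by at most $s_n$ atoms of $M$, counted with multiplicity.

Not all atoms are rare. If they were, we could repeatedly choose an atom, together with such a formula, outside the sets defined by the formulas already chosen. This would continue for more than $L|\Delta|$ rounds. Some $\psi$ would occur more than $L$ times and give a semi-ladder that is too long.

Let $y$ be an atom of $M$ that is not rare, and suppose that $d_{V\cup\{y\}}(M)\le n$. Then some pattern of $I_n$ has an instance made of atoms of $M$, atoms of $V$, and additional copies of $y$. Fix all its entries except one additional copy. Since $y$ is not rare, more than $s_n$ atoms of $M$ fit that position, and one of them is unused. Replace the additional copies in this way, one at a time. The result shows that $d_V(M)\le n$, a contradiction.

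Hence $n<d_{V\cup\{y\}}(M)\le n'$, and (iii) completes the step.

*Step 4.* By (ii) and the definability of $V$, the statement "$y\notin V$ and $d_{V\cup\{y\}}$ takes the value $n$" is first-order in $y$. By Step 3 these countably many statements are finitely satisfiable, so one $y$ satisfies them all. Then $V\cup\{y\}$ is slow, contrary to maximality.

Thus the procedure stops. Decidability follows from Proposition 1. $\square$

Theorems 3 and 4 cannot simply be combined.

**Proposition 2.** There are a Noetherian domain, a monadic program and a set $U$ for which $\mathrm{SBR}_1$ does not stop.

*Proof.* Let $D$ consist of the binary words, elements $z_j$ for $j\in\mathbb Z$, and an element $\top$. The *level* of a word is its length, and the level of $z_j$ is $j$. There is one operation $f$, defined by:

- $f(w0,w1)=w$ for every word $w$;
- $f(x,y)=z_{j-1}$ for every other pair of common level $j$;
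- $f(x,y)=\top$ in all remaining cases.

The only guard relation is $G=\{\varepsilon,\top\}$.

*The domain is Noetherian.* A term $t$ is a binary tree, and each of its leaves has an address in $\{0,1\}^*$. We have $t\neq\top$ exactly when no leaf is $\top$ and level minus address length is the same for all leaves. We have $t=\varepsilon$ exactly when each leaf equals its address. Both statements also hold in ultrapowers.

Consider a system of conditions $t\ne\top\wedge t\ne\varepsilon$ in $m$ variables, with parameters. We may assume that all its finite subsystems are satisfiable. The first conjuncts say that certain variables differ from $\top$, and they fix certain levels and differences of levels. Each such quantity is fixed to at most one value, so only finitely many inequivalent first conjuncts occur.

A second conjunct is trivially true unless each variable occurs at most once in $t$ and each parameter equals its address. In that case it excludes one assignment of words to the variables of $t$. There are finitely many such terms without parameters. If $t$ has a parameter, its first conjunct fixes the level of each of its variables to the length of that variable's address. Each variable therefore has only finitely many possible addresses in these terms. So only finitely many inequivalent second conjuncts occur, and the system is equivalent to a finite subsystem.

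*The program.* There are three thread definitions, each with one name variable.

- A worker sends its value once, using its name as the channel.
- When idle, the server either receives two values $u,v$ on its name and then sends $f(u,v)$ on the channel $put$, or replaces its name by one received on $swap$.
- When idle, the helper either receives a value on $put$ and then creates a worker with this value and the helper's name, or sends its name on $swap$ and then generates a new one.

Let $U$ describe a worker whose value lies in $G$.

Start with an idle server and an idle helper holding different private names, and with $2^n$ workers holding the server's name and the words of length $n\geq1$. A worker created after exactly $i$ swaps has level $n-i-1$, and it carries the name that the server will hold after the next swap. So the server combines only values of equal level, and $\top$ never arises. The word $\varepsilon$ can be produced, but only after $n-1$ swaps. Hence the finite distances are unbounded. $\square$

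## 5 Conclusions and Related Work

For programs that copy and test data, the absence of long semi-ladders characterizes both the well-quasi-ordering of configurations of bounded depth and the termination of backward analysis. Over effective domains it also characterizes decidability of safety. Delzanno's restriction to one variable is therefore needed only for the names: any number of variables guarded by disequations can be added.

The results have three limitations. The undecidability half of the dichotomy uses the precondition, and we do not classify safety from unconstrained initial data. The hypothesis of Theorem 4 is only shown to be sufficient. Finally, the termination proofs use ultrafilters and give no complexity bounds.

**Related Work.** Backward analysis over well-quasi-orders was developed by Abdulla et al. (1996) and Finkel and Schnoebelen (2001). Tokens carrying one datum are studied by Lazić et al. (2008), and restrictions to a single register also appear in the parameterized machines of Abdulla et al. (2026). Without data, Theorem 2 is the known well-quasi-ordering of structures with bounded paths (Ding 1992; Meyer 2008), and Lemma 1 follows that approach. The linked cells in Theorem 1 adapt the construction of Delzanno (2006).

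The closest classification problem is the WQO Dichotomy Conjecture of Lasota (2016), proved for strongly homogeneous 3-graphs by Lasota and Piórkowski (2018). It concerns homogeneous domains, tokens with one value, and guards closed under negation. Theorem 3 concerns arbitrary domains, tuples of arbitrary length, and positive guards. It does not settle that conjecture.

The greedy construction of semi-ladders, used in Lemma 2 and Theorem 4, is also the termination argument of the semi-ladder algorithm of Fabiański et al. (2019). Treating abundant tokens as an unlimited supply goes back to Rackoff (1978), and Lazić and Schmitz (2016) use a related argument for names.

Müller-Olm and Seidl (2004) analyse sequential polynomial programs with disequality guards by means of Hilbert's basis theorem. Goubault-Larrecq (2010) places such analyses in the setting of Noetherian spaces. For unboundedly many variables over a field there are equivariant basis theorems (Cohen 1967; Hillar and Sullivant 2012; Ghosh and Lasota 2024). Ghosh and Lopez (2025) make them effective and apply them to orbit-finite polynomial automata. These results give another route to the field case of Theorem 4, and we do not claim that case as new.

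Our theorems need no representation over a field, and they cover domains that have none. For example, non-adjacency in the disjoint union of all finite graphs without a 4-cycle is a disequation. This domain induces $2^{\Omega(n^{3/2})}$ graphs on $n$ labelled vertices, whereas fixed polynomial conditions induce only $2^{O(n\log n)}$ (Rónyai et al. 2001).

## Appendix A Symbolic Predecessor Operator

Take a rule $H\to B:\varphi$ and a pattern $(Q:\psi)\in S$, with disjoint variables. Choose an identification of some name variables of $Q$ with distinct name variables of the rule. Choose also a sub-multiset $Q'$ of $Q$, possibly empty, and an injection from $Q'$ into $B$ that preserves locations and, after the identification, name arguments. Require that no fresh variable of the rule occurs in $Q-Q'$.

Let $\theta$ replace the data variables of $Q'$ by the matching terms of $B$. The set $SPre(S)$ consists of the patterns
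$$\bigl(H+(Q-Q')\ :\ \varphi\wedge\psi\theta\bigr)$$
obtained from these finitely many choices.

Suppose that a step leads to a configuration containing an instance of $(Q:\psi)$. Let $Q'$ be the part of that instance produced by the step, and identify the variables that denote the same name. The remaining atoms were present before the step, so they contain no fresh name. The source configuration therefore contains an instance of the displayed pattern.

Conversely, suppose that a configuration contains such an instance. Give the fresh variables distinct unused names and fire the rule on $H$. The matched atoms of $B$, together with $Q-Q'$, form an instance of $(Q:\psi)$. Hence $[\![SPre(S)]\!]$ is exactly the set of predecessors of $[\![S]\!]$.
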